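\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AS}{\mathcal{A}_s}
\newcommand{\BS}{\mathcal{B}_s}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\hP}{\widehat{\mathcal{P}}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\Lam}{\Lambda}
\newcommand{\hLam}{\widehat{\Lambda}}
\newcommand{\bLam}{\overline{\Lambda}}
\newcommand{\up}{^{\uparrow}}
\DeclareMathOperator{\dist}{dist}
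\DeclareMathOperator{\tr}{tr}

\title{Oracle Inequalities and Minimax Rates for\\ Adaptive Geometric Multiscale Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a probability measure $\rho$ in $\RR^D$ can be approximated by $d$-dimensional planes learned from $n$ samples. Liao and Maggioni proved that adaptive Geometric Multi-Resolution Analysis (GMRA) has mean squared error $O((\log n/n)^{2s/(2s+d-2)})$ on a class $\BS$ of measures with nonuniform regularity. They assumed quasi-orthogonality and a spectral gap in every cell, and conjectured that the rate is optimal. We show that quasi-orthogonality always holds, and we prove oracle inequalities, with absolute constants and no spectral assumption, for every boundedly supported measure. On $\BS$ they give the rate $n^{-2s/(2s+d-2)}$, and we prove a matching lower bound for every $s\ge1$. On the class $\AS$ of measures that are well approximated on uniform partitions, the exponent itself can be improved. If the cells at scale $j$ are nondegenerate and have mass at least of order $2^{-jm}$, the optimal dimension-free rate is $n^{-2s/\min\{m,\,2s+d-2\}}$. One estimator attains all these rates without knowing $s$ or $m$, and a slower variant attains them without being given the multiscale tree.
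\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n$ be independent samples from a probability measure $\rho$ in $\RR^D$ that is concentrated near a set of dimension $d\ll D$. We wish to learn a family of $d$-dimensional planes, and a map $\hP$ sending each point to one of them, with small mean squared error
\[
\mathrm{MSE}=\EE\|X-\hP X\|^2,\qquad \|X-\hP X\|^2:=\int\|x-\hP x\|^2\,d\rho(x).
\]
A point is then stored as the index of a plane and $d$ coordinates, so the planes form a dictionary with $(d+1)$-sparse codes.

Geometric Multi-Resolution Analysis \citep{ACM} obtains the planes by Principal Component Analysis (PCA) on the cells of a multiscale tree. Its error on uniform partitions was analyzed by \citet{MMS}. \citet{LM} made the partition adaptive by thresholding the differences between consecutive scales. Their main result, Theorem~8 of that paper, gives for $d\ge3$ and $\rho\in\BS$
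\begin{equation}\label{eq:LM}
\|X-\hP X\|^2\lesssim\Big(\frac{\log n}{n}\Big)^{\frac{2s}{2s+d-2}}\quad\text{with probability }1-O(n^{-\nu}).
\end{equation}
The corresponding rates for $d=1$ and $d=2$ are $(\log n)/n$ and $(\log^2n)/n$. The theorem assumes that in every cell the $d$-th eigenvalue of the covariance is large and separated from the next one, and that the differences between scales are quasi-orthogonal. The optimality of \eqref{eq:LM} is stated there as a belief, without proof.

We strengthen this theorem in four ways.
\begin{enumerate}
\item \emph{Fewer hypotheses and no logarithm.} Quasi-orthogonality holds for every measure, with constant $1$ (Proposition~\ref{prop:QO}). A pruned tree satisfies an oracle inequality that needs no condition on eigenvalues (Theorem~\ref{thm:prune}). On $\BS$ it yields the rate $n^{-2s/(2s+d-2)}$, with a failure probability that is exponentially small in a power of $n$.
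\item \emph{A better exponent.} Encoding each point by the nearest of a short list of planes satisfies a sharper inequality, in which the variance of a well-sampled cell is exponentially small (Theorem~\ref{thm:near}). On $\AS$ it yields the rate $n^{-2s/\min\{m,2s+d-2\}}$, where $m\ge d$ measures how light the cells can be.
\item \emph{No given tree.} The same inequality holds, up to a factor $2(d+1)$ and for all trees at once, for an estimator whose only inputs are the sample and $d$.
\item \emph{Optimality.} These rates cannot be improved by any bound that is uniform in $D$, for any estimator that uses polynomially many planes (Theorem~\ref{thm:lower}). In particular the exponent in \eqref{eq:LM} is optimal on $\BS$ exactly when $s\ge1$, and the logarithm is never needed.
\end{enumerate}

Section~\ref{sec:main} states the results and compares them with earlier work. Section~\ref{sec:analysis} proves the theorems, and Section~\ref{sec:disc} discusses cost and limitations. The remaining proofs are in the appendices.

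\medskip\noindent\textbf{Notation.}
Throughout, $n\ge2$ and $1\le d\le D$. A \emph{plane} is an affine subspace of dimension at most $d$. We write $\Pi_V$ for the orthogonal projection onto a linear subspace $V$, $B(a,r)$ for a closed ball, $\|\cdot\|_F$ for the Frobenius norm, and $M_+$ for the positive part of a symmetric matrix. Constants implied by $\lesssim$ and $\asymp$ may depend on $d,s,m$, on the constants of the tree and on the class norms of $\rho$, but never on $n$ or $D$. The constants $\alpha_0,\alpha_1,\dots$ are absolute.

\section{Main results}\label{sec:main}

\subsection{Multiscale trees and model classes}

We use the setting of \citet{LM}, with the coarsest scale normalized to $0$. For each $j\ge0$ let $\Lam_j$ be a finite family of disjoint Borel sets of positive measure, called cells, where $\Lam_0$ consists of a single root. Cells at different scales are regarded as distinct. For $C\in\Lam_j$, let $c_C$ be the mean of $\rho$ conditioned on $C$, and let $\lambda_1^C\ge\lambda_2^C\ge\cdots$ be the eigenvalues of the conditional covariance. Consider the following conditions, for all $j$ and $C\in\Lam_j$.
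\begin{description}
\item[(A1)] If $j\ge1$, then $C$ lies in a cell $C\up\in\Lam_{j-1}$, its parent. A cell has at most $a_{\max}$ children.
\item[(A2)] The union of the cells of $\Lam_j$ has full measure.
\item[(A3)] $\#\Lam_j\le2^{jd}/\theta_1$.
\item[(A4)] $\|x-c_C\|\le r_C:=\theta_22^{-j}$ for $\rho$-almost every $x\in C$.
\item[(A5)] (i) $\lambda_d^C\ge\theta_34^{-j}/d$; \ (ii) $\lambda_{d+1}^C\le\theta_4\lambda_d^C$, where $\theta_4<1$.
\item[(M$_m$)] $\rho(C)\ge\theta_02^{-jm}$.
\end{description}
By a \emph{tree} we mean a family satisfying (A1), (A2) and (A4). The other conditions are assumed only where they are named. Every boundedly supported measure has a tree, for instance one made of dyadic cubes of $\RR^D$. The bound \eqref{eq:LM} assumes (A1)--(A5). Condition (M$_d$) holds when $\rho$ is Ahlfors regular, meaning $\rho(B(x,r))\asymp r^d$ for $x$ in the support and $r$ up to its diameter, and each cell contains such a ball of radius $\asymp2^{-j}$.

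For a set $B$ and a plane $L$ put
\[
R_B(L)=\int_B\dist^2(x,L)\,d\rho,\qquad \hR_B(L)=\frac1n\sum_{x_i\in B}\dist^2(x_i,L).
\]
The PCA plane $L_C=c_C+V_C$ minimizes $R_C$, where $V_C$ is spanned by $d$ leading eigenvectors of the covariance. Let $\calP_C$ be the orthogonal projection onto $L_C$, and define
\[
E_C=R_C(L_C),\qquad \Delta_C^2=\sum_{C'\text{ child of }C}\int_{C'}\|\calP_Cx-\calP_{C'}x\|^2\,d\rho .
\]
The errors $E_{C'}$ of the children add up to at most $E_C$. By the triangle inequality and (A4),
\begin{equation}\label{eq:DeltaE}
\Delta_C^2\le4E_C\le4r_C^2\rho(C).
\end{equation}
For $\eta>0$, let $\calT_\eta$ consist of the cells $C\in\Lam_j$, $j\ge0$, with $\Delta_C\ge2^{-j}\eta$, together with their ancestors. It may be empty. Let $\#_j\calT_\eta$ be the number of its cells at scale $j$.

\begin{definition}[Model classes]
Relative to a tree, $\rho\in\AS$, respectively $\rho\in\BS$ (for $d\ge3$), if the following quantity is finite:
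\[
|\rho|_{\AS}^2=\sup_{j\ge0}4^{js}\sum_{C\in\Lam_j}E_C,\qquad
|\rho|_{\BS}^p=\sup_{\eta>0}\eta^p\sum_{j\ge0}4^{-j}\#_j\calT_\eta,\quad p=\frac{2(d-2)}{2s+d-2}.
\]
\end{definition}

\citet{LM} take a further supremum over the trees satisfying (A1)--(A5), whose constants we regard as fixed. This makes the classes smaller, so our upper bounds apply to their classes too. The lower bound in Theorem~\ref{thm:lower}(i) is proved with that supremum included.

\begin{proposition}[Quasi-orthogonality is automatic]\label{prop:QO}
For every tree and every cell $C$, we have $E_C\le\sum_{C'}\Delta_{C'}^2$, where the sum runs over $C$ and all its descendants.
\end{proposition}

The differences between consecutive scales below $C$ telescope to $\calP_Cx-x$. Summed over the cells of a partition, Proposition~\ref{prop:QO} is therefore the quasi-orthogonality condition of \citet{LM} with $B_0=1$. That hypothesis can thus be deleted from their theorem. The proof is in Appendix~\ref{app:QO}.

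\subsection{Adaptive partitions by pruning}

A \emph{partition} $\Lam$ is a finite family of disjoint cells whose union has full measure. Let $\bLam$ consist of its cells and all their ancestors. Its weighted complexity is
\[
W(\Lam)=\sum_{C\in\bLam}r_C^2 .
\]
Let $\mathfrak L_n$ be the set of partitions whose cells have scale at most $J_n=\lceil\log_2n\rceil$.

As in \citet{LM}, the tree is fixed or built from an independent sample, on which we condition. A cell is \emph{empty} if it contains no $x_i$. For a nonempty cell, $\hL_C$ is the empirical PCA plane, which minimizes $\hR_C$ and passes through the sample mean of $C$. An empty cell inherits the plane of its parent. Given $\kappa>0$, we select
\begin{equation}\label{eq:prune}
\hLam\in\operatorname*{argmin}_{\Lam\in\mathfrak L_n}\Big\{\sum_{C\in\Lam}\hR_C(\hL_C)+\kappa\,\frac dn\,W(\Lam)\Big\}
\end{equation}
and let $\hP_{\hLam}$ project the points of each $C\in\hLam$ onto $\hL_C$. The benchmark is
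\[
\Phi_n=\min_{\Lam\in\mathfrak L_n}\Big\{\sum_{C\in\Lam}E_C+\frac dn\,W(\Lam)\Big\}.
\]

\begin{theorem}\label{thm:prune}
For every $\rho$, every tree and all $\kappa,t>0$, with probability at least $1-3e^{-t}$,
\[
\|X-\hP_{\hLam}X\|^2+\frac dn\,W(\hLam)\le\alpha_1\max\{\kappa,\kappa^{-1}\}\Big(\Phi_n+\frac{d\,\theta_2^2\,t}{n}\Big).
\]
\end{theorem}

One may always take $\kappa=1$. By contrast, the threshold behind \eqref{eq:LM} must exceed a value that depends on $\theta_3$ and $\theta_4$.

\begin{corollary}\label{cor:Bs}
Let $\kappa=1$.
\begin{itemize}
\item[(i)] If $d\ge3$ and $\rho\in\BS$ for some $s>0$, then $\mathrm{MSE}\lesssim\Phi_n\lesssim n^{-\frac{2s}{2s+d-2}}$. Moreover, with probability at least $1-3\exp(-n^{\frac{d-2}{2s+d-2}})$,
\[
\|X-\hP_{\hLam}X\|^2\lesssim n^{-\frac{2s}{2s+d-2}}\qquad\text{and}\qquad W(\hLam)\lesssim n^{\frac{d-2}{2s+d-2}} .
\]
\item[(ii)] Under (A3) alone, $\Phi_n$ and the MSE are $\lesssim1/n$ for $d=1$, $\lesssim(\log n)/n$ for $d=2$, and $\lesssim n^{-2/d}$ for $d\ge3$.
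\end{itemize}
\end{corollary}

For $s<1$, the exponent $2/d$ in (ii) is already larger than the one in \eqref{eq:LM}.

\subsection{Encoding by the nearest plane}

An encoder sees the point it has to approximate, so it can try several planes and keep the nearest. We consider three lists of candidates for a point $x$. In each case $\hP x$ is the projection of $x$ onto the nearest candidate.
\begin{description}
\item[Path.] The planes $\hL_C$ of the cells $C\ni x$ of scale at most $J_n$.
\item[Net.] For $0\le j\le J_n$ put $r_j=\theta_22^{-j}$, and choose a subset $\mathcal N_j$ of the sample that is within $2r_j$ of every sample point, such as a level of a cover tree. The candidates are the empirical PCA planes of those balls $B(a,4r_j)$, $a\in\mathcal N_j$, that contain $x$.
\item[Span.] The affine hulls of at most $d+1$ sample points.
\end{description}
The last two encoders use no cells and no sample splitting. The net encoder is compared with the errors on enlarged balls,
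\[
E_C^+=\min_LR_{B(c_C,7r_C)}(L).
\]

For a cell $C$ let
\[
\pi_C=\min\Big\{1,\ 2(d+1)\exp\Big(-\frac{n\rho(C)\lambda_d^C}{16\,r_C^2}\Big)\Big\}.
\]
We will see that $\pi_C$ bounds the probability that the sample is poorly spread along $L_C$. For nonnegative numbers $e=(e_C)$ define
\[
\Psi_n(e)=\min_{\Lam\in\mathfrak L_n}\Big\{\sum_{C\in\Lam}e_C+\sum_{C\in\bLam}\pi_C\min\Big(e_{C\up},\frac{d\,r_C^2}{n}\Big)\Big\},
\]
with $e_{C\up}=\infty$ when $C$ is the root.

\begin{theorem}\label{thm:near}
For every $\rho$ and every tree,
\[
\EE\|X-\hP X\|^2\le\alpha_2\cdot
\begin{cases}
\Psi_n(E)&\text{for the path encoder},\\
\Psi_n(E^+)&\text{for the net encoder},\\
2(d+1)\Psi_n(E)&\text{for the span encoder}.
\end{cases}
\]
\end{theorem}

For the span encoder the bound may be minimized over all trees, and for the net encoder over all trees with the given $\theta_2$. Since $\Psi_n(E)\le\Phi_n$, the path and span encoders attain the MSE rates of Corollary~\ref{cor:Bs}. They can also do better by a power of $n$.

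\begin{corollary}\label{cor:As}
Let $d\ge3$, $s\ge1$ and $m\ge d$. Suppose that $\rho\in\AS$ for a tree satisfying (A3), (A5)(i) and (M$_m$). Then the path and span encoders satisfy
\[
\mathrm{MSE}\lesssim n^{-\frac{2s}{\min\{m,\;2s+d-2\}}}.
\]
So does the net encoder, provided that $\sum_{C\in\Lam_j}E_C^+\lesssim4^{-js}$ for all $j$.
\end{corollary}

The last condition holds, for example, if the balls $B(c_C,7r_C)$ of each scale have bounded overlap and the support of $\rho$ in each of them is within $O(r_C^s)$ of a plane. The exponent improves on \eqref{eq:LM} whenever $m<2s+d-2$, in particular for $m=d$ and every $s>1$.

\subsection{Minimax lower bounds}

The identity map has no error, so a lower bound must limit the number of planes. Write $x=(u,z)\in\RR^d\times\RR^{D-d}$. An estimator has \emph{list size} $K$ if it assigns to every $u$, measurably in $u$ and the sample, at most $K$ planes whose union contains $\hP(u,z)$ for all $z$.

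This includes every estimator whose range lies in $K$ planes, however they are computed. It also includes estimators built on a \emph{cylindrical} tree, whose cells have the form $U\times\RR^{D-d}$. On such a tree, one plane per cell of an adaptive partition gives $K=1$, and the path encoder has $K=J_n+1$.

\begin{theorem}\label{thm:lower}
Let $D\ge2d+1$. In each case below there is a family $\mathcal F_n$ of measures with a common cylindrical tree, whose constants depend only on $d$, such that every estimator of list size $K$ satisfies
\[
\sup_{\rho\in\mathcal F_n}\EE\|X-\hP X\|^2\gtrsim K^{-\frac{2}{D-2d}}\,\varepsilon_n .
\]
\begin{itemize}
\item[(i)] $d\ge3$, $s\ge1$, $m\ge d$, and $\varepsilon_n=n^{-2s/\min\{m,2s+d-2\}}$. The common tree satisfies (A1)--(A5) and (M$_m$). Relative to every tree satisfying (A3), $|\rho|_{\AS}+|\rho|_{\BS}\lesssim1$ on $\mathcal F_n$.
\item[(ii)] $d\ge3$, $s\ge1$, and $\varepsilon_n=n^{-2s/(2s+d-2)}$. The measures are uniformly Ahlfors regular, and the common tree satisfies (A1)--(A5) and (M$_d$). Relative to every tree satisfying (M$_d$), $|\rho|_{\BS}\lesssim1$ on $\mathcal F_n$.
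\item[(iii)] $\varepsilon_n=1/n$ for $d=1$, and $\varepsilon_n=(\log n)/n$ for $d=2$. The common tree satisfies (A1)--(A4).
\end{itemize}
The implied constants depend only on $d$, $s$ and the constants of the tree in question.
\end{theorem}

The factor $K^{-2/(D-2d)}$ is at least $e^{-2}$ once $D\ge2d+\log K$. Hence Corollaries~\ref{cor:Bs} and~\ref{cor:As} are sharp, for $s\ge1$, among all estimators with polynomially many planes, as soon as $D$ is of order $\log n$. For one plane per cell of a given tree, Corollary~\ref{cor:Bs} is sharp already in $\RR^{2d+1}$.

Part (i) with $m=2s+d-2$ answers the optimality question of \citet{LM}. Part (ii) shows a difference between the two classes: evenly spread mass improves the rate on $\AS$ to $n^{-2s/d}$, but does not improve the rate on $\BS$.

\subsection{Connection to previous works}

The model classes, the scale-dependent weights and the weighted complexity come from \citet{LM}, who built on the regression estimators of \citet{BCDDT}. The later work of \citet{LMV} concerns regression on the same trees. We know of no earlier improvement of \eqref{eq:LM} on $\BS$ and of no earlier lower bound for that class. The proof of \eqref{eq:LM} controls the angle between $\hL_C$ and $L_C$, which requires a spectral gap. We compare only the errors of planes, so $L_C$ need not be identifiable.

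For closed $\mathcal C^k$ manifolds, $k\ge2$, with positive reach and a density bounded above and below, \citet{AL} obtain the Hausdorff rate $(\log n/n)^{k/d}$ by local polynomials. For $k=2$ see also \citet{GPVW}, \citet{KZ} and the adaptive local convex hulls of \citet{Divol}. The exponent $4/d$ that Corollary~\ref{cor:As} gives for $s=2$ and $m=d$ is therefore known for smooth manifolds. The corollary assumes only flatness on average, allows singular and disconnected supports, and determines how the exponent changes with the distribution of mass.

Additive penalties and bottom-up pruning go back to CART \citep{CART,Donoho}, and depth-dependent penalties were used for classification by \citet{SN}. Bounds on the reconstruction error of PCA were given by \citet{BBZ}; by \citet{RCR}, for bounded data and with a $(\log n)/n$ term; and by \citet{RW}, for sub-Gaussian data. Lemma~\ref{lem:uniform} below is an optimistic bound in the sense of \citet{SST}, without logarithmic factors. The span encoder relies on volume sampling \citep{DRVW}, and the quantities $E_C^+$ are unnormalized $\beta$-numbers \citep{Jones,DS}. The lower bounds hide independent parameters in regions that the sample misses, a standard device in learning theory \citep{EHKV}.

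\section{Performance analysis}\label{sec:analysis}

\subsection{Stochastic error on one cell}

Let $\calL_C$ be the set of planes within distance $7r_C$ of $c_C$. The next two lemmas are proved in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
For every cell $C$ there is a random variable $Z_C\ge0$ with the following properties.
\begin{itemize}
\item[(a)] $R_C(L)\le8\hR_C(L)+8\hR_C(L_C)+2E_C+100Z_C$ for all $L\in\calL_C$.
\item[(b)] If $C$ is empty, then $Z_C\ge r_C^2\rho(C)$.
\item[(c)] $\EE Z_C\le8\pi_C\,d\,r_C^2/n$.
\item[(d)] $\EE\big[\one_{\{Z_C>0\}}\frac1n\sum_ig(x_i)\big]\le\pi_C\int g\,d\rho$ for every measurable $g\ge0$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:uniform}
The variable $Y_C=\sup_{L\in\calL_C}\big(R_C(L)-224\,\hR_C(L)\big)_+$ satisfies
\[
\EE\exp\Big(\frac{nY_C}{\alpha_0\,d\,r_C^2}\Big)\le2 .
\]
\end{lemma}

We also use Bernstein's inequality in a Hilbert space \citep[Lemma~2]{SZ}. If $\zeta_1,\dots,\zeta_n$ are independent copies of $\zeta$ and $\|\zeta\|\le b$, then with probability at least $1-2e^{-t}$,
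\begin{equation}\label{eq:bern}
\Big\|\frac1n\sum_i\zeta_i-\EE\zeta\Big\|\le\frac{2bt}{n}+\sqrt{\frac{2t\,\EE\|\zeta\|^2}{n}}.
\end{equation}
In particular, if $0\le g\le b$, then with the same probability
\begin{equation}\label{eq:bern1}
\frac1n\sum_ig(x_i)\le2\int g\,d\rho+\frac{3bt}{n}.
\end{equation}

\subsection{Performance analysis of the pruned tree}

A union bound over the cells would cost a logarithm. We avoid it by propagating an exponential moment up the tree.

\begin{lemma}\label{lem:tree}
Let $\beta=\alpha_0d/n$. With probability at least $1-e^{-t}$,
\[
\sum_{C\in\Lam}Y_C\le2\beta W(\Lam)+\beta\theta_2^2t\qquad\text{for all }\Lam\in\mathfrak L_n .
\]
\end{lemma}

\begin{proof}
Put $G_C=Y_C-2\beta r_C^2$ at scale $J_n$, and at coarser scales put
\[
G_C=\max\Big\{Y_C,\sum_{C'\text{ child of }C}G_{C'}\Big\}-2\beta r_C^2 .
\]
At the root, $G_C$ equals the maximum over $\Lam\in\mathfrak L_n$ of $\sum_{C'\in\Lam}Y_{C'}-2\beta W(\Lam)$. By Markov's inequality it suffices to prove that $\EE\exp(G_C/(\beta r_C^2))\le1$ for every $C$. At scale $J_n$ the expectation is at most $2e^{-2}$, by Lemma~\ref{lem:uniform}.

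For the induction step, keep the normalization $1/n$ in $\hR$ fixed. Then $Y_{C'}$, and hence $G_{C'}$, is a symmetric function of the sample points in $C'$ that does not increase when a point is added. Given the numbers $N_{C'}$ of points in the children of $C$, the samples in different children are independent and are drawn from the conditional laws. So for $\lambda>0$, the $G_{C'}$ are conditionally independent, and $\EE[e^{\lambda G_{C'}}\mid N_{C'}]$ is a nonincreasing function of $N_{C'}$.

Multinomial counts are negatively associated. In particular, the expectation of a product of nonnegative nonincreasing functions of distinct counts is at most the product of the expectations \citep{JP}. Since $r_C^2=4r_{C'}^2$, this fact and Jensen's inequality give
\[
\EE\exp\Big(\sum_{C'}\frac{G_{C'}}{\beta r_C^2}\Big)\le\prod_{C'}\Big(\EE\exp\frac{G_{C'}}{\beta r_{C'}^2}\Big)^{1/4}\le1 .
\]
Therefore $\EE\exp(G_C/(\beta r_C^2))\le e^{-2}(2+1)\le1$.
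\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prune}]
Splitting an empty cell strictly increases the criterion in \eqref{eq:prune}. So each $C\in\hLam$ is nonempty or has a nonempty parent. In the first case $\hL_C$ passes within $r_C$ of $c_C$, and in the second within $2r_{C\up}=4r_C$. Thus $\hL_C\in\calL_C$.

Let $\mathrm{cr}(\Lam)$ denote the criterion in \eqref{eq:prune} with $\kappa=1$. On the event of Lemma~\ref{lem:tree},
\begin{align*}
\|X-\hP_{\hLam}X\|^2+\frac dnW(\hLam)
&\le\sum_{C\in\hLam}\big(224\,\hR_C(\hL_C)+Y_C\big)+\frac dnW(\hLam)\\
&\le(224+2\alpha_0)\,\mathrm{cr}(\hLam)+\frac{\alpha_0d\,\theta_2^2t}{n}.
\end{align*}
Let $\Lam^*$ attain $\Phi_n$. By the definition of $\hLam$, we have $\mathrm{cr}(\hLam)\le\max\{\kappa,\kappa^{-1}\}\,\mathrm{cr}(\Lam^*)$. Now use $\hR_C(\hL_C)\le\hR_C(L_C)$, and apply \eqref{eq:bern1} to $g=\sum_{C\in\Lam^*}\one_C\dist^2(\cdot,L_C)\le\theta_2^2$. This gives $\mathrm{cr}(\Lam^*)\le2\Phi_n+3\theta_2^2t/n$ with probability at least $1-2e^{-t}$.
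\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Bs}]
Since $\Phi_n\ge d\theta_2^2/n$, integrating Theorem~\ref{thm:prune} in $t$ gives $\mathrm{MSE}\lesssim\Phi_n$.

(i) Let $\eta=n^{-1/2}$ and $\eta_l=2^{-l}\eta$. Starting from the root, split every cell of $\calT_\eta$ of scale less than $J_n$, and call the resulting partition $\Lam$. Then
\[
W(\Lam)\le\theta_2^2\big(1+a_{\max}|\rho|_{\BS}^p\eta^{-p}\big).
\]
The cells of $\Lam$ at scale $J_n$ have total error at most $\theta_2^2n^{-2}$. The other cells of $\Lam$, and all their descendants, lie outside $\calT_\eta$. A cell $C\notin\calT_\eta$ of scale $j$ with $\Delta_C>0$ belongs to $\calT_{\eta_{l+1}}\setminus\calT_{\eta_l}$ for some $l\ge0$, and then $\Delta_C^2\le4^{-j}\eta_l^2$. Proposition~\ref{prop:QO} and $p<2$ give
\[
\sum_{C\in\Lam}E_C\le\frac{\theta_2^2}{n^2}+\sum_{l\ge0}\eta_l^2\,|\rho|_{\BS}^p\,\eta_{l+1}^{-p}\lesssim n^{-2}+\eta^{2-p}.
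\]
Hence $\Phi_n\lesssim n^{-(1-p/2)}=n^{-2s/(2s+d-2)}$. The probability bound is Theorem~\ref{thm:prune} with $t=n^{p/2}$.

(ii) The uniform partition at scale $J=\lceil(\log_2n)/d\rceil$ gives $\Phi_n\lesssim4^{-J}+n^{-1}\sum_{j\le J}2^{j(d-2)}$.
\end{proof}

\subsection{Performance analysis of the nearest-plane encoders}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
\textbf{Step One: a candidate for every nonempty cell.}
We find nonrandom functions $f_C\ge0$, with $e_C:=\int f_C\,d\rho\ge E_C$, such that almost surely the following holds. For every nonempty cell $C$ of scale $j\le J_n$, some plane $\widetilde L_C\in\calL_C$ is a candidate for almost every $x\in C$, and
\begin{equation}\label{eq:cand}
\hR_C(\widetilde L_C)\le\frac1n\sum_if_C(x_i).
\end{equation}

For the path encoder, take $\widetilde L_C=\hL_C$ and $f_C=\one_C\dist^2(\cdot,L_C)$. Then $e_C=E_C$.

For the net encoder, choose $a\in\mathcal N_j$ within $2r_j$ of a sample point of $C$. Then
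\[
B(c_C,r_j)\subset B(a,4r_j)\subset B:=B(c_C,7r_j).
\]
Take for $\widetilde L_C$ the empirical PCA plane of $B(a,4r_j)$. Take $f_C=\one_B\dist^2(\cdot,L)$, where $L$ minimizes $R_B$. Then $e_C=E_C^+$.

For the span encoder, let $x_*$ be a sample point of $C$ nearest to $\hL_C$. The residuals from $\hL_C$ sum to zero, so translating $\hL_C$ to pass through $x_*$ at most doubles $\hR_C$. By \citet{DRVW}, every finite family of vectors contains at most $d$ members whose linear span has a sum of squared residuals at most $d+1$ times that of the best $d$-dimensional subspace. Apply this to the vectors $x_i-x_*$ with $x_i\in C$. We obtain an affine hull of at most $d+1$ sample points of $C$ that satisfies \eqref{eq:cand} with $f_C=2(d+1)\one_C\dist^2(\cdot,L_C)$. Then $e_C=2(d+1)E_C$, and $\Psi_n(e)\le2(d+1)\Psi_n(E)$.

It remains to bound the MSE by $\alpha_2\Psi_n(e)$. Put
\[
g_C=8f_C+8\,\one_C\dist^2(\cdot,L_C)+2E_C,\qquad F_C=\frac1n\sum_ig_C(x_i),
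\]
so that $\int g_C\,d\rho\le18e_C$. By Lemma~\ref{lem:local}(a), the error $\int_C\|x-\hP x\|^2d\rho$ on a nonempty cell is at most $F_C+100Z_C$. If $C$ is empty and its parent is not, almost every point of $C$ is within $8r_{C\up}=16r_C$ of $\widetilde L_{C\up}$. By Lemma~\ref{lem:local}(b), the error on $C$ is then at most $256Z_C$.

\textbf{Step Two: stopping above poorly sampled cells.}
Fix $\Lam\in\mathfrak L_n$, and let $\mathcal S=\{C\in\bLam:e_{C\up}\le d\,r_C^2/n\}$. Descend from the root. Stop at $C$ if $C\in\Lam$, if $C$ is empty, or if $C$ has a child $C'\in\mathcal S$ with $Z_{C'}>0$. Otherwise continue with all the children of $C$.

The stopping cells form a partition contained in $\bLam$. The descent did not stop at the parent of a stopping cell $C$. Hence that parent is nonempty, and $Z_C=0$ if $C\in\mathcal S$. The root is nonempty and is not in $\mathcal S$. Step One now gives
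\[
\|X-\hP X\|^2\le\sum_{C\in\Lam}F_C+\sum_{C\in\mathcal S}F_{C\up}\one_{\{Z_C>0\}}+256\sum_{C\in\bLam\setminus\mathcal S}Z_C .
\]
By Lemma~\ref{lem:local}(c) and (d), the expectation of the right side is at most
\[
18\sum_{C\in\Lam}e_C+18\sum_{C\in\mathcal S}\pi_Ce_{C\up}+2048\sum_{C\in\bLam\setminus\mathcal S}\pi_C\frac{d\,r_C^2}{n}.
\]
Minimizing over $\Lam$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:As}]
Let $e=E$ or $e=E^+$, so that $\sum_{C\in\Lam_j}e_C\lesssim4^{-js}$. We bound $\Psi_n(e)$ with two uniform partitions $\Lam_J$.

First take $J=\lfloor(\log_2n)/(2s+d-2)\rfloor$. By (A3) and $\pi_C\le1$,
\[
\Psi_n(e)\lesssim4^{-Js}+2^{J(d-2)}/n\lesssim n^{-2s/(2s+d-2)}.
\]
Next take $J=\lfloor(\log_2n)/m\rfloor$. By (A5)(i) and (M$_m$), a cell of scale $j$ has $\pi_C\le2(d+1)\exp(-bn2^{-jm})$, where $b=\theta_0\theta_3/(16d\theta_2^2)$. For $j\ge1$ we also have $\sum_{C\in\Lam_j}e_{C\up}\le a_{\max}\sum_{C\in\Lam_{j-1}}e_C\lesssim4^{-js}$. Treating the root separately and writing $i=J-j$, we get
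\[
\Psi_n(e)\lesssim4^{-Js}+\exp(-bn)+4^{-Js}\sum_{i\ge0}4^{is}\exp(-b2^{im})\lesssim n^{-2s/m}.\qedhere
\]
\end{proof}

\subsection{Proof of the lower bounds}

Let $\mu$ be a probability measure on $[0,1)^d$. Let $U_1,\dots,U_N$ be disjoint sets with $\mu(U_i)\le1/(2n)$, and let $\delta_1,\dots,\delta_N>0$ be heights. For $\xi_1,\dots,\xi_N$ in the unit ball of $\RR^{D-d}$, let $\rho_\xi$ be the law of
\[
\Big(u,\ \sum_i\delta_i\xi_i\one_{U_i}(u)\Big),\qquad u\sim\mu .
\]

\begin{lemma}\label{lem:lower}
If $k=D-2d\ge1$, every estimator of list size $K$ satisfies
\[
\sup_\xi\EE\|X-\hP X\|^2\ge\frac{K^{-2/k}}{16e(d+1)}\sum_i\mu(U_i)\delta_i^2 .
\]
\end{lemma}

\begin{proof}
Draw the $\xi_i$ independently and uniformly from the unit ball of $\RR^{d+k}$. Let $\omega_l$ be the volume of the unit ball of $\RR^l$. The unit ball of $\RR^{d+k}$ contains the product of a $d$-ball of squared radius $d/(d+k)$ and a $k$-ball of squared radius $k/(d+k)$. Hence, for every plane $L'\subset\RR^{d+k}$,
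\[
\PP\{\dist(\xi_i,L')\le\tau\}\le\frac{\omega_d\omega_k}{\omega_{d+k}}\tau^k\le\Big(1+\frac kd\Big)^{d/2}\Big(1+\frac dk\Big)^{k/2}\tau^k\le\big(e(d+1)\tau^2\big)^{k/2}.
\]
The right side equals $1/(2K)$ for $\tau^2=(2K)^{-2/k}/(e(d+1))$.

Fix $u\in U_i$. With probability at least $1/2$, no sample point lies above $U_i$. This event is independent of $\xi$, and on it the sample, hence the list attached to $u$, does not depend on $\xi_i$. Project the planes of that list onto $\RR^{D-d}$. With conditional probability at least $1/2$, all the projections are farther than $\tau\delta_i$ from $\delta_i\xi_i$. The expected squared error at $(u,\delta_i\xi_i)$ is therefore at least $\tau^2\delta_i^2/4$. Integrate over $u$, and use $2^{-2/k}\ge1/4$.
\end{proof}

For parts (i) and (ii) of Theorem~\ref{thm:lower} we use the following \emph{lifted cubes}. Fix $h=2^{-J}$, $0<w\le\min\{h^d,1/n\}/2$ and $0<\delta\le h/20$. In every dyadic cube $a+[0,h)^d\subset[0,1)^d$, let $\mu$ spread mass $h^d-w$ uniformly on $a+[0,h/4)^d$, and mass $w$ uniformly on $a+[h/2,3h/4)^d$. Fix a dyadic cube $Q_*$ of side $\ell\in[h,1]$. The $U_i$ are the cubes of the second kind inside $Q_*$, and $\delta_i=\delta$. Thus
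\begin{equation}\label{eq:energy}
\sum_i\mu(U_i)\delta_i^2=(\ell/h)^dw\delta^2 .
\end{equation}
The common tree consists of the cylinders over the dyadic cubes of positive $\mu$-measure.

\begin{lemma}\label{lem:hard}
Let $d\ge3$, $s\ge1$ and $m\ge d$. With the following parameters, the lifted cubes have the properties listed in the corresponding part of Theorem~\ref{thm:lower}.
\begin{itemize}
\item[(i)] With $m'=\min\{m,2s+d-2\}$:
\[
J=\lceil(\log_2n)/m'\rceil,\qquad w=h^{m'}/2,\qquad\delta^2=h^{2s+d-m'}/400,\qquad\ell=1 .
\]
\item[(ii)] With $\gamma=2s/(2s+d-2)$:
\[
J=\lceil(\log_2n)/d\rceil,\qquad w=h^d/2,\qquad\delta=h/20,\qquad\ell^d\asymp h^{d\gamma-2}.
\]
\end{itemize}
\end{lemma}

These parameters are admissible because $d\le m'\le2s+d-2$ and $2/d\le\gamma<1$. The lemma is proved in Appendix~\ref{app:hard}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In case (i), \eqref{eq:energy} equals $h^{2s}/800\asymp n^{-2s/m'}$. In case (ii), it equals $\ell^dh^2/800\asymp n^{-\gamma}$. Both claims follow from Lemmas~\ref{lem:lower} and~\ref{lem:hard}.

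For (iii), let $J=0$ if $d=1$, and $J=\lfloor\log_4n\rfloor$ if $d=2$. For $0\le j\le J$, choose one point ``of generation $j$'' in each dyadic cube of side $2^{-j}$, all these points being distinct. Let $\mu$ give each point mass $1/(2n)$. Their total mass is at most $2/3$, and the rest is spread uniformly on $[0,1)^d$. The $U_i$ are these points, with height $2^{-j}$ in generation $j$.

The cells at scale $j$ are the cylinders over the points of generation less than $j$, and the cylinders over the dyadic cubes of side $2^{-j}$ with those points removed. Then (A1)--(A4) hold with $a_{\max}=5$, $\theta_1=1/2$ and $\theta_2=\sqrt6$. Finally $\sum_i\mu(U_i)\delta_i^2=(J+1)/(2n)$, and Lemma~\ref{lem:lower} applies.
\end{proof}

\section{Discussions and extensions}\label{sec:disc}

\subsection{Computational complexity}

The pruned tree and the path encoder use the same local PCAs as adaptive GMRA. Counting $O(Dd)$ operations per point for a rank $d$ PCA, as \citet{LM} do, these cost $O(Ddn\log n)$ once the points are assigned to cells. The minimizer in \eqref{eq:prune} is found in one pass from the leaves to the root. The path encoder compares $J_n+1$ planes, at a cost of $O(Dd\log n)$ per point.

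If each $\mathcal N_j$ is $r_j$-separated and the support has doubling dimension $O(d)$, a point lies in $2^{O(d)}$ balls per scale. The PCAs and comparisons of the net encoder then cost $2^{O(d)}$ times as much as those of the path encoder. The span encoder searches up to $n^{d+1}$ planes. Its role is to show that the optimal rates do not depend on knowing a good tree.

\subsection{Limitations}

The new rates are proved for the estimators of Section~\ref{sec:main}. For the thresholding algorithm of \citet{LM} we have only removed the quasi-orthogonality hypothesis. The faster rates of Corollary~\ref{cor:As} hold in expectation and use an unpruned dictionary. When $D$ is fixed and $K$ grows polynomially in $n$, Theorem~\ref{thm:lower} determines the exponents only up to $O(1/(D-2d))$. Finally, the measures in Theorem~\ref{thm:lower}(iii) do not satisfy (A5), so for $d=2$ we do not know whether (A5) allows the remaining logarithm to be removed.

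\appendix

\section{Proofs of Lemma~\ref{lem:local} and Lemma~\ref{lem:uniform}}\label{app:local}

\subsection{Concentration inequalities}

Fix $C$, and write $c=c_C$, $r=r_C$ and $\sigma_i=\rho(C)\lambda_i^C$, so that $E_C=\sum_{i>d}\sigma_i$. By adding zero coordinates we may assume $D>2d$. For $q\in\{d,2d\}$, let $V_q$ be spanned by $q$ leading eigenvectors of the covariance, with $V_d=V_C$. Define
\[
y(x)=\big(\Pi_{V_q}(x-c),\,r\big)\one_C(x)\in V_q\oplus\RR,\qquad S=\int yy^T\,d\rho,\qquad\widehat S=\frac1n\sum_iy(x_i)y(x_i)^T,
\]
and $Z^{(q)}=\tr(S-2\widehat S)_+$. We have $\|y\|^2\le2r^2$ almost surely. The eigenvalues of $S$ are $r^2\rho(C)\ge\sigma_1\ge\dots\ge\sigma_q$.

Let $L\in\calL_C$ have direction $V$, and let $c'$ be its point nearest to $c$. For $u\in V_q$, the residual of $c+u$ from $L$ is $\Pi_{V^\perp}u+c-c'=A(u,r)$. Here $A$ is a linear map with $\|A\|^2\le1+49$. Since $\tr(A^TA(S-2\widehat S))\le50Z^{(q)}$, we obtain, with $\bar x=c+\Pi_{V_q}(x-c)$,
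\begin{equation}\label{eq:top}
\int_C\dist^2(\bar x,L)\,d\rho\le\frac2n\sum_{x_i\in C}\dist^2(\bar x_i,L)+50Z^{(q)}.
\end{equation}

To control $Z^{(q)}$ we use the inequality
\[
\EE\tr\exp\Big(\sum_iH_i\Big)\le\tr\exp\Big(\sum_i\log\EE e^{H_i}\Big),
\]
valid for independent random symmetric matrices \citep[Lemma~3.4]{Tropp}. Write
\[
M=\frac{n}{4r^2}(S-2\widehat S)=\frac{nS}{4r^2}+\sum_{i=1}^nH_i,\qquad H_i=-\frac{y(x_i)y(x_i)^T}{2r^2}.
\]
Since $e^{-a}\le1-(1-e^{-1})a$ on $[0,1]$,
\[
\log\EE e^{H_i}\preceq\EE e^{H_i}-I\preceq-(1-e^{-1})\frac{S}{2r^2}.
\]
Let $M_i=M-H_i$. Using $1/2-e^{-1}\ge1/8$, $S\preceq2r^2I$ and $\exp(1-e^{-1})\le2$, we get
\begin{equation}\label{eq:laplace}
\EE\tr e^{M}\le(q+1)e^{-n\sigma_q/(16r^2)},\qquad\EE\tr e^{M_i}\le2(q+1)e^{-n\sigma_q/(16r^2)}.
\end{equation}
By convexity, $\exp\big(\tr M_+/(q+1)\big)\le1+\tr e^M/(q+1)$, and the right side has expectation at most $2$. Therefore
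\begin{equation}\label{eq:Ztail}
\PP\big\{Z^{(q)}>4(q+1)r^2t/n\big\}\le2e^{-t}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:local}}

Take $q=d$ and $Z_C=Z^{(d)}$, so that $\|x-\bar x\|=\dist(x,L_C)$. The triangle inequality gives
\[
R_C(L)\le2\int_C\dist^2(\bar x,L)\,d\rho+2E_C,\qquad\frac1n\sum_{x_i\in C}\dist^2(\bar x_i,L)\le2\hR_C(L)+2\hR_C(L_C).
\]
Together with \eqref{eq:top}, these prove (a).

If $C$ is empty, then $\widehat S=0$ and $Z_C=\tr S\ge r^2\rho(C)$, which is (b).

Since $\tr M_+\le\tr e^M$, \eqref{eq:laplace} gives $\EE Z_C\le4(d+1)(r^2/n)e^{-n\sigma_d/(16r^2)}$. The exponential is at most $\pi_C$, and (c) follows.

Finally, $M\preceq M_i$, so $Z_C>0$ implies $\tr e^{M_i}\ge1$. The latter event is independent of $x_i$, and has probability at most $\pi_C$ by \eqref{eq:laplace}. Hence $\EE[g(x_i)\one_{\{Z_C>0\}}]\le\pi_C\int g\,d\rho$ for each $i$, which proves (d). \qed

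\subsection{Proof of Lemma~\ref{lem:uniform}}

In view of Lemma~\ref{lem:local}(a), the task is to bound $E_C$ by the empirical error of an arbitrary $L\in\calL_C$. Fix $t>0$ and put $\epsilon=dr^2t/n$. In this proof, $O(\cdot)$ hides absolute constants. Take $q=2d$, and set
\[
v(x)=(x-\bar x)\one_C(x),\qquad\Gamma=\int vv^T\,d\rho,\qquad\widehat\Gamma=\frac1n\sum_iv(x_i)v(x_i)^T,\qquad\tau=\sum_{d<i\le2d}\sigma_i .
\]
Then $E_C=\tau+\tr\Gamma$ and $\|\Gamma\|=\sigma_{2d+1}\le\tau/d$.

With probability at least $1-8e^{-t}$, the following four bounds hold:
\begin{gather*}
Z^{(d)}=O(\epsilon),\qquad Z^{(2d)}=O(\epsilon),\qquad\hR_C(L_C)\le2E_C+O(\epsilon),\\
|\tr(\widehat\Gamma-\Gamma)|+\sqrt{2d}\,\|\widehat\Gamma-\Gamma\|_F\le\tfrac12\tr\Gamma+O(\epsilon).
\end{gather*}
The first two are \eqref{eq:Ztail}, and the third is \eqref{eq:bern1}. For the fourth, apply \eqref{eq:bern} to $\zeta=(\|v\|^2,vv^T)$, which satisfies $\|\zeta\|\le\sqrt2r^2$ and $\EE\|\zeta\|^2\le2r^2\tr\Gamma$. The left side is at most $\sqrt{2d+1}$ times the deviation in \eqref{eq:bern}. It is therefore $O(\epsilon+\sqrt{\epsilon\tr\Gamma})$, which gives the claim. We work on this event, and let $L\in\calL_C$ be arbitrary.

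\textbf{Term $\tau$.} The orthogonal projection $L'$ of $L$ onto $c+V_{2d}$ belongs to $\calL_C$, and $\dist(\bar x,L')\le\dist(x,L)$. The smallest value of $\int_C\dist^2(\bar x,\cdot)\,d\rho$ over all planes is $\tau$. Applying \eqref{eq:top} to $L'$ gives
\[
\tau\le2\hR_C(L)+O(\epsilon).
\]

\textbf{Term $\tr\Gamma$.} Let $H$ be the linear span of $\Pi_{V_{2d}^\perp}(L-c)$. Then $\dim H\le d+1\le2d$, and $\dist(v(x),H)\le\dist(x,L)$. Hence
\begin{align*}
\hR_C(L)&\ge\tr\widehat\Gamma-\tr(\Pi_H\widehat\Gamma)\\
&\ge\tr\Gamma-2d\|\Gamma\|-|\tr(\widehat\Gamma-\Gamma)|-\sqrt{2d}\,\|\widehat\Gamma-\Gamma\|_F\ \ge\ \tfrac12\tr\Gamma-2\tau-O(\epsilon).
\end{align*}

The two estimates give $E_C\le2\hR_C(L)+5\tau+O(\epsilon)\le12\hR_C(L)+O(\epsilon)$. By Lemma~\ref{lem:local}(a),
\[
R_C(L)\le8\hR_C(L)+18E_C+O(\epsilon)\le224\,\hR_C(L)+O(\epsilon).
\]
We have shown that $\PP\{Y_C>\alpha_3dr^2t/n\}\le8e^{-t}$ for all $t>0$. With $\alpha_0=9\alpha_3$, the exponential moment in the lemma is at most $1+\frac89\int_0^\infty e^{t/9-t}\,dt=2$. \qed

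\section{Proof of Proposition~\ref{prop:QO}}\label{app:QO}

Let $C'$ be a child of $C$, and put $v(x)=x-\calP_{C'}x$. On $C'$ the residual $v$ has mean zero. It is also uncorrelated with $\calP_{C'}x$, because $V_{C'}$ is an invariant subspace of the covariance. Therefore
\[
\int_{C'}\langle v(x),F(\calP_{C'}x)\rangle\,d\rho=0\quad\text{for every affine map }F:\RR^D\to\RR^D .
\]
Since $\calP_Cx=\calP_C(\calP_{C'}x)+\Pi_{V_C}v(x)$, we can write
\[
\calP_{C'}x-\calP_Cx=F(\calP_{C'}x)-\Pi_{V_C}v(x),\qquad F(z)=z-\calP_Cz .
\]
It follows that
\[
\int_{C'}\langle v(x),\calP_{C'}x-\calP_Cx\rangle\,d\rho=-\int_{C'}\|\Pi_{V_C}v(x)\|^2\,d\rho\le0 .
\]
Expand the squared norm of $x-\calP_Cx=v(x)+(\calP_{C'}x-\calP_Cx)$, integrate, and sum over the children. This gives
\[
E_C\le\Delta_C^2+\sum_{C'\text{ child of }C}E_{C'}.
\]
Iterate this inequality down to scale $j$. The remaining errors add up to at most $\theta_2^24^{-j}$, which tends to $0$. \qed

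\section{Regularity of the lifted cubes: proof of Lemma~\ref{lem:hard}}\label{app:hard}

\textbf{The common tree.}
Conditions (A1)--(A4) hold with $a_{\max}=2^d$, $\theta_1=1$ and $\theta_2=\sqrt{d+1}$.

On a cell of scale $j\le J$, the coordinate $u$ is a sum of two independent vectors. One is a uniform point of a grid of mesh $h$, with covariance $(4^{-j}-h^2)I/12$. The other is a mixture of uniform laws on cubes of side $h/4$, with covariance at least $h^2I/192$. Also $\|z\|\le\delta$. By the min-max principle,
\[
\lambda_d^C\ge4^{-j}/192,\qquad\lambda_{d+1}^C\le\delta^2\le4^{-j}/400 .
\]
On a cell of scale $j>J$, the measure is uniform on a flat cube of side at least $2^{-j-1}$. So (A5) holds with $\theta_3=d/192$ and $\theta_4=1/2$.

A cell has mass $2^{-jd}$ if $j\le J$, and at least $w2^{-(j-J)d}$ if $j>J$. This gives (M$_m$) in case (i) and (M$_d$) in case (ii), with $\theta_0=1/2$.

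In case (ii), $\mu$ has density at most $4^d$, so $\rho(B(x,r))\lesssim r^d$. A ball of radius $r\le\theta_2$ centered on the support contains, up to a null set, a cell with $2^{-j}\asymp r$. Hence $\rho$ is Ahlfors regular.

\medskip\noindent\textbf{An arbitrary tree.}
From now on, cells and constants refer to an arbitrary tree for $\rho=\rho_\xi$. The support consists of flat cubes at mutual distance at least $h/4$. Comparing with the plane $\RR^d\times\{0\}$, and using (A4), we get
\begin{equation}\label{eq:any}
E_C\le\int_C\|z\|^2\,d\rho\quad\text{for every }C,\qquad E_C=0\quad\text{if }2r_C<h/4 .
\end{equation}
By \eqref{eq:DeltaE}, every cell of $\calT_\eta$ at scale $j$ contains a cell $C'$, of some scale $i\ge j$, with
\begin{equation}\label{eq:witness}
4^{-i}\eta^2\le4E_{C'}\le4\theta_2^24^{-i}\rho(C').
\end{equation}
In particular, $\calT_\eta$ is empty for $\eta>2\theta_2$.

\medskip\noindent\textbf{Case (i).}
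By \eqref{eq:energy} and \eqref{eq:any}, the sum $\sum_{C\in\Lam_j}E_C$ is at most $h^{2s}$, and it vanishes unless $h\le8\theta_22^{-j}$. So $|\rho|_{\AS}\le(8\theta_2)^s$.

If $s>1$, the first inequality in \eqref{eq:witness} gives
\[
\#_j\calT_\eta\le\sum_{i\ge j}4^{i+1}\eta^{-2}\sum_{C'\in\Lam_i}E_{C'}\lesssim\eta^{-2}4^{j(1-s)}.
\]
If $s=1$ the same bound holds, because by \eqref{eq:witness} every cell of $\calT_\eta$ has mass at least $\eta^2/(4\theta_2^2)$. Combine this bound with (A3), and split the sum at $2^{j(2s+d-2)}=\eta^{-2}$:
\[
\sum_j4^{-j}\#_j\calT_\eta\lesssim\sum_j\min\big\{2^{j(d-2)},\ \eta^{-2}4^{-js}\big\}\lesssim\eta^{-p}.
\]

\medskip\noindent\textbf{Case (ii).}
Let $C\in\calT_\eta$ have scale $j$, and take $C'$ and $i\ge j$ as in \eqref{eq:witness}. By \eqref{eq:any}, $C$ meets the cylinder over $Q_*$ in positive measure, $2^i\lesssim1/h$, and
\[
4^{-i}\eta^2\le4\delta^2\rho(C')\lesssim h^22^{-id}.
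\]
Hence $2^{j(d-2)}\le2^{i(d-2)}\lesssim h^2\min\{h^{-d},\eta^{-2}\}$.

Up to null sets, the cells of scale $j$ that meet this cylinder in positive measure lie in a set of mass $\lesssim(\ell+2^{-j})^d$. By (M$_d$), there are $\lesssim1+\ell^d2^{jd}$ of them. Since $2(1-\gamma)=p$, we conclude that for $\eta\le2\theta_2$,
\[
\sum_j4^{-j}\#_j\calT_\eta\lesssim1+\ell^dh^2\min\{h^{-d},\eta^{-2}\}\le1+\ell^dh^{2-d\gamma}\eta^{-p}\lesssim\eta^{-p}.
\]
Thus $|\rho|_{\BS}\lesssim1$ in both cases. \qed

\end{document}
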